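\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\vp}{\varphi}
\newcommand{\tp}{\theta_{0\varphi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\oP}{o_{\mathrm P}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\uP}{u_{\mathrm P}}
\newcommand{\s}{\sum_{t=1}^n}

\begin{document}

\title{\bf R-estimators in GARCH models; a short proof and a correction of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Mukherjee introduced one-step rank estimators of the GARCH parameters and stated that they are asymptotically normal when the errors have a moment of order $2+\delta$. We give a short derivation of the limit theory. The ranks are handled by one application of Freedman's inequality and one of the rearrangement inequality, without chaining, functional limit theorems or the Bahadur representation. The assumptions are weaker than the original ones, and the initial estimator need not be discrete. The derivation also shows that the original theorem is false as printed, except for score functions of sign type: a centring term is missing and one sign is reversed. We prove the corrected theorem for all bounded monotone scores. The printed conclusion follows for scores of sign type and, for every score, for the parameters that do not depend on scale.
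\end{abstract}

\noindent{\it Keywords:} R-estimation, Asymptotic linearity, Rearrangement inequality, Martingales.

\noindent{\it JEL classification:} C13, C14, C22.

\section{Introduction}

\subsection{Rank-based estimation and its limit theory}

Let $X_1,\dots,X_n$ be observed from the stationary, ergodic and non-anticipative GARCH~$(p,q)$ process
\[
X_t=\sigma_t\epsilon_t,\qquad
\sigma_t^2=\omega_0+\sum_{i=1}^p\alpha_{0i}X_{t-i}^2+\sum_{j=1}^q\beta_{0j}\sigma_{t-j}^2 .
\]
The coefficients are positive, and the $\epsilon_t$ are i.i.d.\ with $\E\epsilon_t=0$ and $\E\epsilon_t^2=1$.

Andrews (2012) estimated this model from the ranks of the log-squared residuals. Liu and Mukherjee (2019), LM below, ranked the residuals themselves, which keeps the information in their signs. Their main result, Theorem~2.1, is a first-order expansion and a normal limit for a one-step estimator. Their argument, the only one we know, starts from two theorems on perturbed weighted empirical processes, for whose proofs the reader is referred to the methods of Mukherjee (2007). It then uses a tightness argument, the Bahadur representation of quantiles, and a separate study of the effect of the initial values on the ranks. All our references to LM are to the arXiv text dated September 2020; we have not seen the later journal version.

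We replace this argument by two steps. First, a union bound over one fixed lattice replaces the rank statistic by its compensator, uniformly in the parameter. The empirical quantiles of the residuals enter the compensator through a single scalar. Second, the rearrangement inequality determines how that scalar depends on the parameter, so the quantiles never have to be expanded. What remains is a Taylor expansion and an L-statistic of the i.i.d.\ errors. The initial values are absorbed in the same bounds as the change of parameter.

The resulting formula differs from that of LM. Their theorem cannot be proved as printed, because it is false in general. Theorem~\ref{thm:main} below gives the true expansion of their estimator, states for which scores their conclusion is valid, and shows that a rank-one change in the step matrix gives a centred normal limit for every score and every initial estimator.

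Our tools are known. Asymptotic linearity of rank statistics, with centred regressors in the slope, goes back to Jure\v{c}kov\'a (1969). The rearrangement inequality underlies the convexity of the dispersion function of Jaeckel (1972). Koul and Ossiander (1994) combined a martingale exponential inequality with chaining to treat randomly weighted residual empirical processes, and Berenguer-Rico et al.\ (2019) developed martingale methods for their marked versions. Our expansion of the L-statistic is the classical one; see Stigler (1974) and Boos (1979). The contribution here is the short combination of these tools, and the correction.

\subsection{A motivating example}\label{sec:example}

The need for a correction can be seen from an exact identity. We use the notation of Section~\ref{sec:main}. Let $a$ be the target parameter $\tp$ with its $\beta$-coordinates set to zero. Moving from $\tp$ to $\tp+(s-1)a$ multiplies every fitted variance by $s$, and therefore changes no rank. For the central sequence $\hat R_n$ of \eqref{eq:central}, the function $Y_n(s)=a'\hat R_n(\tp+(s-1)a)$ thus satisfies
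\[
Y_n(s)=s^{-3/2}Y_n(1)+s^{-1}\sqrt n\,(1-s^{-1/2}).
\]
Since $Y_n(1)=\OP(1)$, the increment $Y_n(1+n^{-1/2})-Y_n(1)$ tends to $1/2$ for every score function. Proposition~2.1 of LM gives the limit $(1+\rho)/2$ instead. For the Wilcoxon score $\rho=\int x^2g^2(x)\,dx>0$, so the two disagree.

\subsection{Outline of the paper}

Section~\ref{sec:main} recalls the estimator and states the results. Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{R-estimators for the GARCH model}\label{sec:main}

Notation: Let $F$ be the c.d.f.\ of $\epsilon_t$ and let $\vp:(0,1)\to\mathbb R$ be a score function. Put $\sqrt{c_\vp}=\E[\epsilon_t\vp(F(\epsilon_t))]$ and $\eta_t=\epsilon_t/\sqrt{c_\vp}$. We write $G$ and $g$ for the c.d.f.\ and density of $\eta_t$, and $\tilde G_n$ for the empirical c.d.f.\ of $\eta_1,\dots,\eta_n$. Quantile functions are left-continuous, and dots denote derivatives in $\theta$. A random function of $b\in\mathbb R^{1+p+q}$ is $\uP(1)$ if it tends to zero in probability, uniformly on bounded sets.

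\subsection{Rank-based central sequence}

For $\theta=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$ define $c_0(\theta)=\omega/(1-\sum_j\beta_j)$ and
\[
\sum_{j\ge1}c_j(\theta)z^j=\frac{\sum_i\alpha_iz^i}{1-\sum_j\beta_jz^j},\qquad
v_t(\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)X_{t-j}^2 .
\]
The observable version $\hat v_t(\theta)$ keeps only the terms with $j<t$. The parameter to be estimated is
\[
\tp=(c_\vp\omega_0,c_\vp\alpha_{01},\dots,c_\vp\alpha_{0p},\beta_{01},\dots,\beta_{0q})',
\]
for which $X_t=v_t^{1/2}(\tp)\eta_t$. Let $\hat R_{nt}(\theta)$ be the ranks of the residuals $X_t/\hat v_t^{1/2}(\theta)$, $1\le t\le n$, with ties broken by the time index. The central sequence of LM is
\begin{equation}\label{eq:central}
\hat R_n(\theta)=n^{-1/2}\s\frac{\dot{\hat v}_t(\theta)}{\hat v_t(\theta)}
\left\{1-\vp\Big(\frac{\hat R_{nt}(\theta)}{n+1}\Big)\frac{X_t}{\hat v_t^{1/2}(\theta)}\right\}.
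\end{equation}

Put $w_t(\theta)=\dot v_t(\theta)/v_t(\theta)$, $w_t=w_t(\tp)$, $\bar w_n=n^{-1}\s w_t$, $m=\E w_1$ and $J=\E w_1w_1'$. For fixed $\beta$, both $v_t$ and $\hat v_t$ are linear in $(\omega,\alpha_1,\dots,\alpha_p)$. Hence the vector $a$ of Section~\ref{sec:example} satisfies the familiar identities
\begin{equation}\label{eq:euler}
a'w_t=1,\qquad a'm=1,\qquad Ja=m .
\end{equation}

\subsection{One-step R-estimators and their asymptotic distributions}

\noindent\textbf{Assumption (B1).} The density $g$ is positive and bounded. The function $h(x)=x^2g(x)$ is continuous and vanishes at $\pm\infty$. For some $\delta>0$, $\E|\eta_1|^{2+\delta}<\infty$.\medskip

\noindent\textbf{Assumption (B2).} The point $\tp$ is interior to the parameter space, and $J$ is invertible.\medskip

\noindent\textbf{Assumption (B3).} The score $\vp$ is bounded, non-decreasing, right-continuous and not constant.\medskip

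These conditions follow from those of LM. They take $g>0$, and their (A1) includes the bound on $g$ and the moment condition. The uniform continuity in their (A1)(i) makes $h$ continuous with limits at $\pm\infty$, and the limits vanish because $\int h<\infty$. They use $J^{-1}$ and $c_\vp>0$ throughout, and the latter rules out constant scores. We need neither their (A1)(ii) nor their requirement that $\vp$ have finitely many jumps.

Let $\mu(x)=\int_{-\infty}^xyg(y)\,dy$, and define
\[
\psi(y)=1-y\vp(G(y)),\qquad
\zeta(y)=\int_0^1G^{-1}(u)\{I(G(y)<u)-u\}\,d\vp(u).
\]
Both $\psi(\eta_1)$ and $\zeta(\eta_1)$ are centred and square integrable. For $\zeta$ this follows from Minkowski's inequality, as $G^{-1}(u)\sqrt{u(1-u)}$ is bounded. In these terms the constants and random vectors of LM are
\begin{gather*}
\rho=\int_0^1h(G^{-1}(u))\,d\vp(u),\quad
\sigma_\vp^2=\E\psi^2(\eta_1),\quad
\gamma=\E\zeta^2(\eta_1),\quad
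\lambda=\E\psi(\eta_1)\zeta(\eta_1),\\
N_n=n^{-1/2}\s w_t\psi(\eta_t),\qquad
Q_n=\sqrt n\,\bar w_n\int_0^1\big\{\mu(G^{-1}(u))-\mu(\tilde G_n^{-1}(u))\big\}\,d\vp(u).
\end{gather*}
Their slope matrix $\Upsilon$ and the correct slope matrix $\Gamma$ are
\[
\Upsilon=\tfrac12(1+\rho)J,\qquad \Gamma=\Upsilon-\tfrac12\rho\,mm'=\tfrac12J+\tfrac12\rho\,(J-mm').
\]

\begin{proposition}\label{prop:linear}
Under (B1)--(B3),
\begin{equation}\label{eq:linear}
\hat R_n(\tp+n^{-1/2}b)=N_n-Q_n+\Gamma b+\uP(1).
\end{equation}
For either sign, $N_n\pm Q_n$ converges in law to $\mathcal N\big(0,\ \sigma_\vp^2J+(\gamma\pm2\lambda)mm'\big)$.
\end{proposition}

Let $\bar\theta_n$ be any estimator such that $b_n=\sqrt n(\bar\theta_n-\tp)=\OP(1)$. Given a random matrix $\hat\Upsilon_n$, the one-step R-estimator is
\[
\hat\theta_{n\vp}=\bar\theta_n-n^{-1/2}\hat\Upsilon_n^{-1}\hat R_n(\bar\theta_n).
\]
Theorem~2.1 of LM asserts that, if $\hat\Upsilon_n\to\Upsilon$ in probability and $\bar\theta_n$ is asymptotically discrete, then
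\begin{equation}\label{eq:LM}
\sqrt n(\hat\theta_{n\vp}-\tp)=-\Upsilon^{-1}(N_n+Q_n)+\oP(1)\ \xrightarrow{d}\ \mathcal N(0,\Omega_{\rm LM}),
\end{equation}
where $\Omega_{\rm LM}=\Upsilon^{-1}\{\sigma_\vp^2J+(\gamma+2\lambda)mm'\}\Upsilon^{-1}$. The correct statement is the following.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3).
\begin{enumerate}
\item[(i)] If $\hat\Upsilon_n\to\Gamma$ in probability, then
\[
\sqrt n(\hat\theta_{n\vp}-\tp)=-\Gamma^{-1}(N_n-Q_n)+\oP(1)\ \xrightarrow{d}\ \mathcal N(0,\Omega),
\]
where
\[
\Omega=\frac{4\sigma_\vp^2}{(1+\rho)^2}\,(J^{-1}-aa')+4(\sigma_\vp^2+\gamma-2\lambda)\,aa'.
\]
\item[(ii)] If $\hat\Upsilon_n\to\Upsilon$ in probability, then
\[
\sqrt n(\hat\theta_{n\vp}-\tp)=-\Upsilon^{-1}(N_n-Q_n)+\frac{\rho}{1+\rho}\,a\,m'b_n+\oP(1).
\]
\item[(iii)] In case (ii), \eqref{eq:LM} holds after multiplication on the left by any matrix $B$ with $Ba=0$. If $\rho=0$, it holds in full. If $\rho>0$, let $\bar\theta_n^*$ be $\bar\theta_n$ with its first $1+p$ coordinates multiplied by $1+n^{-1/2}$. Then the limit law in \eqref{eq:LM} fails for at least one of the initial estimators $\bar\theta_n$ and $\bar\theta_n^*$.
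\end{enumerate}
\end{theorem}

The estimator $\bar\theta_n^*$ is root-$n$ consistent, and it is discrete if $\bar\theta_n$ is. So (iii) refutes the printed theorem whenever $\rho>0$. The case $\rho=0$ occurs exactly when $d\vp$ is concentrated at $G(0)$, as for the sign score with errors of median zero. By the statement about $B$ and the delta method, the conclusions of LM for the $\beta_j$ and the ratios $\alpha_i/\omega$ are always right. The split of $\Omega$ into a scale part and a scale-free part resembles the formulas of Francq et al.\ (2011) and Fan et al.\ (2014) for multi-step quasi-likelihood estimators.

Part (i) is easy to apply. If $e_j$ is the $j$th unit vector, \eqref{eq:linear} shows that $\hat R_n(\bar\theta_n+n^{-1/2}e_j)-\hat R_n(\bar\theta_n)$ is consistent for the $j$th column of $\Gamma$. Also by \eqref{eq:linear}, every root-$n$ consistent solution of $\hat R_n(\theta)=\oP(1)$ has the expansion in (i).

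\subsection{Estimation of $c_\vp$}

Write $\hat\omega,\hat\alpha_i,\hat\beta_j$ for the coordinates of $\hat\theta_{n\vp}$, and let $S_n=n^{-1}\s X_t^2$. To estimate the original parameter $\theta_0$, LM divide $\hat\omega$ and the $\hat\alpha_i$ by
\[
\hat c_{n\vp}=\frac{\hat\omega/S_n+\sum_i\hat\alpha_i}{1-\sum_j\hat\beta_j}.
\]
Call the result $\hat\theta_n$. Their Theorem~2.2 asserts that $\hat c_{n\vp}$ is consistent and that $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal. Only the first assertion holds in general.

\begin{theorem}\label{thm:scale}
Suppose that $\E X_1^2<\infty$ and that $\hat\theta_{n\vp}$ is root-$n$ consistent for $\tp$. Then $\hat c_{n\vp}\to c_\vp$ and $\hat\theta_n\to\theta_0$ in probability. The sequence $\sqrt n(\hat\theta_n-\theta_0)$ is tight if and only if $\sqrt n(S_n-\E X_1^2)$ is tight. For standardized $t(3)$ errors, which satisfy the assumptions of LM, neither is tight.
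\end{theorem}

This rescaling is a form of variance targeting, whose slow convergence under heavy tails is known; see Vaynman and Beare (2014). We include a direct proof for completeness.

\section{Conclusion}\label{sec:conclusion}

The central sequence of LM is uniformly asymptotically linear under a moment of order $2+\delta$, and the proof needs only one exponential inequality and the ordering property of ranks. With the slope $\Gamma$, the one-step estimator of $\tp$ is asymptotically normal for every root-$n$ consistent initial estimator. Like the theorem of LM, our results cover bounded scores only.

\appendix
\begin{center}\textbf{\large APPENDIX}\end{center}

\section{Proofs of Proposition~\ref{prop:linear} and Theorems~\ref{thm:main} and~\ref{thm:scale}}\label{sec:proofs}

Apart from textbook material, we rely on three published results. None of them concerns ranks or empirical processes.\medskip

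\noindent Fact 1 (Berkes et al.\ 2003; Francq and Zako\"{\i}an 2004). There are a closed ball $\mathcal V$ around $\tp$, a constant $0<r<1$ and a finite random variable $Z$ such that
\[
W_t=1+\sup_{\theta\in\mathcal V}\big(\|w_t(\theta)\|+\|\dot w_t(\theta)\|\big)
\]
has moments of all orders, and $|v_t-\hat v_t|+\|\dot v_t-\dot{\hat v}_t\|\le Zr^{2t}$ on $\mathcal V$ for all $t\ge1$. (The statements near $\theta_0$ transfer to $\tp$ by linearity in $(\omega,\alpha)$.)\medskip

\noindent Fact 2 (Freedman 1975). Let $M$ be a sum of martingale differences bounded in absolute value by $K$, and let $V$ be the sum of their conditional variances. For $\varepsilon,v>0$,
\[
\PP(|M|\ge\varepsilon,\ V\le v)\le2\exp\{-\varepsilon^2/(2v+2K\varepsilon)\}.
\]

\noindent Fact 3 (Ranga Rao 1962). For a stationary ergodic sequence of continuous random functions on $\mathcal V$ with integrable supremum norm, the ergodic theorem holds uniformly on $\mathcal V$.\medskip

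\textbf{Idea of the proof.} Lemma~\ref{lem:crude} is a crude bound on the ranks, and Lemma~\ref{lem:taylor} uses it to isolate the non-smooth part of $\hat R_n$. Lemma~\ref{lem:mart} expresses that part through one scalar $T_n(b)$, which Lemma~\ref{lem:rearr} eliminates. Lemma~\ref{lem:Q} reduces $Q_n$ to a sum of independent variables.\medskip

\textbf{Preliminary bounds.} Fix $c>0$, let $\|b\|\le c$, and take $n$ so large that $\theta_b=\tp+n^{-1/2}b\in\mathcal V$. We write $A\lesssim B$ if $A\le K_nB$ for a sequence $K_n=\OP(1)$ that does not depend on $t\le n$, on $b$, or on the quantile level $u\in(0,1)$ used below. Put
\[
\ell_t=\ell_t(b)=\frac12\log\frac{\hat v_t(\theta_b)}{v_t(\tp)},\qquad
\hat w_t=\frac{\dot{\hat v}_t(\theta_b)}{\hat v_t(\theta_b)},\qquad
\Delta_t=W_t(n^{-1/2}+r^t).
\]
These variables and $w_t$ are predictable, that is, functions of $\{\eta_j;\,j<t\}$. The residuals at $\theta_b$ are $\hat\eta_t=\eta_te^{-\ell_t}$. Taking expectations gives
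\begin{equation}\label{eq:sums}
\s W_t^2(1+\eta_t^2)\Delta_t\lesssim\sqrt n,\qquad \s W_t^2(1+\eta_t^2)\Delta_t^2\lesssim1,
\end{equation}
and in particular $\Delta_t\lesssim1$. Since $v_t\ge\hat v_t\ge\omega$, Fact~1 gives $|\log(\hat v_t/v_t)|\lesssim r^{2t}$ on $\mathcal V$ and $\|\hat w_t-w_t(\theta_b)\|\lesssim W_tr^{2t}$. With Taylor's formula and $\partial_b\ell_t=\hat w_t/(2\sqrt n)$, we obtain
\begin{equation}\label{eq:local}
|\ell_t|+\|\partial_b\ell_t\|+\|\hat w_t-w_t\|\lesssim\Delta_t,\qquad
\Big|\ell_t-\frac{w_t'b}{2\sqrt n}\Big|\lesssim\Delta_t^2,\qquad
|\hat\eta_t-\eta_t|\lesssim|\eta_t|\Delta_t .
\end{equation}
Because $xg(x)$ is bounded, there is a constant $C$ such that
\begin{equation}\label{eq:lip}
|G(xe^s)-G(x)|\le C|s|\qquad(x,s\in\mathbb R).
\end{equation}

Let $U_t=G(\eta_t)$ and $\hat U_t=\hat R_{nt}(\theta_b)/(n+1)$, and let $G_n$ be the empirical c.d.f.\ of the $\hat\eta_t$. Since $(k-1)/n<k/(n+1)<k/n$ for $1\le k\le n$, we have $\hat\eta_t=G_n^{-1}(\hat U_t)$. The effect of ranking is measured by
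\begin{equation}\label{eq:d}
d_t=\vp(U_t)-\vp(\hat U_t)=\int_0^1\{I(\hat U_t<u)-I(U_t<u)\}\,d\vp(u),
\end{equation}
where $d\vp$ is a finite measure on $(0,1)$.

\begin{lemma}\label{lem:crude}
We have $|G(G_n^{-1}(u))-u|\lesssim n^{-1/4}$ and $\s d_t^2\lesssim n^{3/4}$.
\end{lemma}

\begin{proof}
By \eqref{eq:local} and \eqref{eq:lip}, $|G(\hat\eta_t)-U_t|\lesssim\Delta_t$. By \eqref{eq:sums}, the number of $t$ for which this difference exceeds $n^{-1/4}$ is $\lesssim n^{3/4}$. Together with Kolmogorov's bound $\sup|\tilde G_n-G|\lesssim n^{-1/2}$, this gives $\sup|G_n-G|\lesssim n^{-1/4}$. The first claim follows because $G$ is continuous.

Taking $u=\hat U_t$, we get $|\hat U_t-U_t|\le K_n(n^{-1/4}+\Delta_t)$ with $K_n=\OP(1)$. On the event $\{K_n\le K\}$, \eqref{eq:d} gives
\[
\sup_b|d_t|\le\int_0^1I\{|U_t-u|\le K(n^{-1/4}+\Delta_t)\}\,d\vp(u).
\]
As $U_t$ is uniform and independent of $\Delta_t$, the right side has mean at most $2K(n^{-1/4}+\E\Delta_t)\int d\vp$. Hence $\s|d_t|\lesssim n^{3/4}$, and the $d_t$ are bounded.
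\end{proof}

\begin{lemma}\label{lem:taylor}
$\hat R_n(\theta_b)=N_n+\frac12Jb+n^{-1/2}\s w_t\eta_td_t+\uP(1)$.
\end{lemma}

\begin{proof}
By definition,
\[
\hat R_n(\theta_b)=n^{-1/2}\s\hat w_t\psi(\eta_t)
+n^{-1/2}\s\hat w_t(1-e^{-\ell_t})\eta_t\vp(U_t)
+n^{-1/2}\s\hat w_t\hat\eta_td_t .
\]
In the first term, replacing $\hat w_t$ by $w_t(\theta_b)$ costs $\lesssim n^{-1/2}$. The result differs from $N_n$ by at most $c\sup_{\mathcal V}\|n^{-1}\s\dot w_t(\theta)\psi(\eta_t)\|$. This tends to zero by Fact~3, since $\E\psi(\eta_t)=0$ and $\dot w_t(\theta)$ is predictable.

In the second term, $\|\hat w_t(1-e^{-\ell_t})-w_tw_t'b/(2\sqrt n)\|\lesssim W_t\Delta_t^2$. By \eqref{eq:sums}, the ergodic theorem and $\E\eta_t\vp(U_t)=1$, this term is $Jb/2+\uP(1)$.

In the third term, $\|\hat w_t\hat\eta_t-w_t\eta_t\|\lesssim W_t|\eta_t|\Delta_t$. By the Cauchy--Schwarz inequality, \eqref{eq:sums} and Lemma~\ref{lem:crude}, replacing $\hat w_t\hat\eta_t$ by $w_t\eta_t$ costs $\lesssim n^{-1/8}$.
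\end{proof}

\begin{lemma}\label{lem:mart}
Let $T_n(b)=\sqrt n\int_0^1\{\mu(G_n^{-1}(u))-\mu(G^{-1}(u))\}\,d\vp(u)$. Then
\[
n^{-1/2}\s w_t\eta_td_t=\bar w_nT_n(b)+\tfrac12\rho Jb+\uP(1).
\]
\end{lemma}

\begin{proof}
Write $\xi=G_n^{-1}(u)$ and $\pi_t=G(\xi e^{\ell_t})$. The identity $\hat\eta_t=G_n^{-1}(\hat U_t)$, Lemma~\ref{lem:crude} and \eqref{eq:lip} give
\begin{equation}\label{eq:sandwich}
I(U_t<\pi_t)\le I(\hat U_t<u)\le I(U_t\le\pi_t),\qquad |\pi_t-u|\lesssim n^{-1/4}+\Delta_t .
\end{equation}

{\it Step 1: passing to the compensator.} Let $f_t(s)$ be the positive part, or the negative part, of a fixed coordinate of $w_tG^{-1}(s)$, with $f_t=0$ outside $(0,1)$. Then $f_t$ is predictable and $\E\int f_t^{2+\delta}<\infty$. We claim that
\[
A(u,b)=n^{-1/2}\s\Big[f_t(U_t)\{I(\hat U_t<u)-I(U_t<u)\}-\int_u^{\pi_t}f_t\Big]
\]
tends to zero in probability, uniformly in $(u,b)$.

Put $\kappa=\delta/(4+2\delta)$, so that $1/2-\kappa=1/(2+\delta)$. Truncating every $f_t$ at $n^{1/2-\kappa}$ changes $\sup|A|$ by at most a variable of mean $2\sqrt n\,\E\int(f_1-n^{1/2-\kappa})^+=O(n^{-\kappa})$. We may therefore assume that $0\le f_t\le n^{1/2-\kappa}$.

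Consider the points $(x,u^*,b^*)$ with all coordinates in $n^{-2}\mathbb Z$ and with $|x|\le n$, $0\le u^*\le1$, $\|b^*\|\le c$. Their number is at most a power of $n$. For each of them and each sign, put $y_t^\pm=G(xe^{\ell_t(b^*)})\pm1/n$, $z^\pm=u^*\mp1/n$ and
\[
M^\pm=n^{-1/2}\s\Big[f_t(U_t)\{I(U_t<y_t^\pm)-I(U_t<z^\pm)\}-\int_{z^\pm}^{y_t^\pm}f_t\Big].
\]
This is a sum of martingale differences bounded by $2n^{-\kappa}$. By H\"older's inequality, the sum $V^\pm$ of their conditional variances satisfies
\begin{equation}\label{eq:var}
V^\pm\le\frac1n\s\Big|\int_{z^\pm}^{y_t^\pm}f_t^2\Big|
\le\Big(\frac1n\s\int f_t^{2+\delta}\Big)^{1-2\kappa}\Big(\frac1n\s|y_t^\pm-z^\pm|\Big)^{2\kappa}.
\end{equation}
Fix $\varepsilon>0$. By Fact~2 and a union bound, with probability tending to one,
\begin{equation}\label{eq:union}
|M^\pm|<\varepsilon\quad\text{at every lattice point where}\quad V^\pm\le n^{-\kappa/4}.
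\end{equation}

Given $(u,b)$, round each coordinate of $(\xi,u,b)$ towards zero to obtain $(x,u^*,b^*)$. We have $|\xi|\le\max_t|\hat\eta_t|\lesssim\sqrt n$. By \eqref{eq:local}, \eqref{eq:lip} and the bound on $g$, we also have $|G(xe^{\ell_t(b^*)})-\pi_t|\lesssim n^{-2}$. So with probability tending to one, for all $(u,b)$ at once, the rounded point lies in our lattice and
\[
y_t^-<\pi_t<y_t^+,\qquad z^+<u<z^- .
\]
Both intervals have length $2/n$. Hence \eqref{eq:sandwich} and $0\le f_t\le n^{1/2-\kappa}$ give
\[
M^--4n^{-\kappa}\le A(u,b)\le M^++4n^{-\kappa}.
\]
At the rounded point, $V^\pm\lesssim n^{-\kappa/2}$ by \eqref{eq:var}, \eqref{eq:sandwich} and \eqref{eq:sums}. Thus \eqref{eq:union} applies and proves the claim.

Now $\int_u^{\pi_t}G^{-1}=\mu(\xi e^{\ell_t})-\mu(G^{-1}(u))$. Recombining the parts and coordinates, we have, uniformly in $(u,b)$,
\begin{equation}\label{eq:comp}
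n^{-1/2}\s w_t\eta_t\{I(\hat U_t<u)-I(U_t<u)\}
=n^{-1/2}\s w_t\{\mu(\xi e^{\ell_t})-\mu(G^{-1}(u))\}+\oP(1).
\end{equation}

{\it Step 2: expanding the compensator.} Since $\mu(\xi e^{\ell_t})-\mu(\xi)=\int_0^{\ell_t}h(\xi e^s)\,ds$, the main term on the right of \eqref{eq:comp} equals
\[
\sqrt n\,\bar w_n\{\mu(\xi)-\mu(G^{-1}(u))\}+n^{-1/2}\s w_t\int_0^{\ell_t}h(\xi e^s)\,ds .
\]
The function $h\circ G^{-1}$ extends continuously to $[0,1]$. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $|h(x)-h(G^{-1}(u))|\le\varepsilon+C_\varepsilon|G(x)-u|$ for all $x$ and $u$. By Lemma~\ref{lem:crude} and \eqref{eq:sums}--\eqref{eq:lip}, replacing $h(\xi e^s)$ by $h(G^{-1}(u))$ costs
\[
\lesssim n^{-1/2}\s W_t\Delta_t\{\varepsilon+C_\varepsilon(n^{-1/4}+\Delta_t)\}\lesssim\varepsilon+C_\varepsilon n^{-1/4},
\]
with implied factors free of $\varepsilon$. Finally, $n^{-1/2}\s w_t\ell_t=Jb/2+\uP(1)$ by \eqref{eq:sums}, \eqref{eq:local} and the ergodic theorem. Integrating \eqref{eq:comp} against $d\vp$ and using \eqref{eq:d} completes the proof.
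\end{proof}

Let $\tilde d_t$ and $\tilde T_n$ be $d_t$ and $T_n$ computed from the errors $\eta_t$ in place of the residuals, so that $Q_n=-\bar w_n\tilde T_n$. The proofs of Lemmas~\ref{lem:crude} and~\ref{lem:mart} use only that $\ell_t$ is predictable and satisfies \eqref{eq:local}. They therefore cover this case too, with $\ell_t\equiv0$ and $b=0$. Multiplying Lemma~\ref{lem:mart} by $a'$ and using \eqref{eq:euler}, we get
\begin{equation}\label{eq:scalar}
n^{-1/2}\s\eta_td_t=T_n(b)+\tfrac12\rho\,m'b+\uP(1),\qquad
n^{-1/2}\s\eta_t\tilde d_t=\tilde T_n+\oP(1).
\end{equation}

\begin{lemma}\label{lem:rearr}
$T_n(b)=\tilde T_n-\frac12\rho\,m'b+\uP(1)$.
\end{lemma}

\begin{proof}
Since $\vp$ is non-decreasing, $\s y_t\vp(k_t/(n+1))$ is maximized over permutations $(k_t)$ by the ranks of $(y_t)$. Applied to $(\eta_t)$ and to $(\hat\eta_t)$, this gives $\s\eta_t(d_t-\tilde d_t)\ge0\ge\s\hat\eta_t(d_t-\tilde d_t)$. Hence
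\[
0\le\s\eta_t(d_t-\tilde d_t)\le\s(\eta_t-\hat\eta_t)(d_t-\tilde d_t)\lesssim n^{3/8},
\]
by the Cauchy--Schwarz inequality, \eqref{eq:sums}, \eqref{eq:local} and Lemma~\ref{lem:crude}. So the two left sides in \eqref{eq:scalar} differ by $\uP(1)$.
\end{proof}

Both discrepancies with LM can be located in the proof of their Lemma~A.5. In the term $D_{n2}^*$ they replace $G_n^{-1}$ by $\tilde G_n^{-1}$, which loses the shift in Lemma~\ref{lem:rearr}. In the term $D_{n3}^*$ they use \eqref{eq:d} with the two indicators interchanged, which reverses the sign of $Q_n$.

\begin{lemma}\label{lem:Q}
$Q_n=m\,n^{-1/2}\s\zeta(\eta_t)+\oP(1)$.
\end{lemma}

\begin{proof}
Extend $\vp$ to $[0,1]$ by its limits. Let $L_n=n^{-1}\sum_k\eta_{(k)}\vp(k/(n+1))$, where the $\eta_{(k)}$ are the order statistics. By \eqref{eq:scalar},
\[
\tilde T_n=\sqrt n(1-L_n)-n^{-1/2}\s\psi(\eta_t)+\oP(1).
\]
Monotonicity of $\vp$ gives $|L_n-\int_0^1\tilde G_n^{-1}\vp\,du|\le n^{-1}\max_t|\eta_t|\int d\vp=\oP(n^{-1/2})$. Also $\int_0^1G^{-1}\vp\,du=1$. By Fubini's theorem,
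\[
1-L_n=\int_{\mathbb R}\int_{G(x)}^{\tilde G_n(x)}\vp(u)\,du\,dx+\oP(n^{-1/2}).
\]
Replacing $\vp(u)$ by $\vp(G(x))$ causes an error whose mean absolute value is at most
\[
n^{-1/2}\int_{\mathbb R}\{G(x)(1-G(x))\}^{1/2}\big[\E\{\vp(\tilde G_n(x))-\vp(G(x))\}^2\big]^{1/2}dx .
\]
The first factor of the integrand is integrable because $\E|\eta_1|^{2+\delta}<\infty$. The second is bounded and tends to zero for all but countably many $x$. So the error is $\oP(n^{-1/2})$, and
\[
\tilde T_n=-n^{-1/2}\s(\psi-\chi)(\eta_t)+\oP(1),\qquad
\chi(y)=\int_{\mathbb R}\{I(y\le x)-G(x)\}\vp(G(x))\,dx .
\]
Integration by parts shows that $\psi-\chi$ and $\zeta$ have the same increment over every interval $(y,y']$, namely $-\int_{(y,y']}x\,d\vp(G(x))$. Both have mean zero under $G$, so they are equal. The lemma follows from $Q_n=-\bar w_n\tilde T_n$ and $\bar w_n\to m$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:linear}}]
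Lemmas~\ref{lem:taylor}--\ref{lem:rearr} give
\[
\hat R_n(\theta_b)=N_n+\tfrac12Jb+\bar w_n\big(\tilde T_n-\tfrac12\rho\,m'b\big)+\tfrac12\rho Jb+\uP(1),
\]
which is \eqref{eq:linear}. By Lemma~\ref{lem:Q}, $N_n\pm Q_n=n^{-1/2}\s\{w_t\psi(\eta_t)\pm m\zeta(\eta_t)\}+\oP(1)$. The summands are stationary, ergodic, square integrable martingale differences with the stated covariance matrix. They therefore obey the central limit theorem (Billingsley 1961).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since \eqref{eq:linear} is uniform, we may substitute $b=b_n$. If $\hat\Upsilon_n$ tends to an invertible matrix $H$, then
\[
\sqrt n(\hat\theta_{n\vp}-\tp)=-H^{-1}(N_n-Q_n)+(I-H^{-1}\Gamma)b_n+\oP(1).
\]

(i) Put $\Sigma=J-mm'$ and $P=J^{-1}-aa'$. By \eqref{eq:euler}, $Pm=\Sigma a=0$, $P\Sigma=I-am'$ and $P\Sigma P=P$. Hence $\Gamma=\frac12\{(1+\rho)\Sigma+mm'\}$ has inverse $2P/(1+\rho)+2aa'$. Take $H=\Gamma$. The limiting covariance of $N_n-Q_n$ is $\sigma_\vp^2\Sigma+(\sigma_\vp^2+\gamma-2\lambda)mm'$, and multiplying it by $\Gamma^{-1}$ on both sides gives $\Omega$.

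(ii) Take $H=\Upsilon$. As $\Upsilon^{-1}m=2a/(1+\rho)$, we have $I-\Upsilon^{-1}\Gamma=\rho\,am'/(1+\rho)$.

(iii) By Lemma~\ref{lem:Q}, the expansions in (ii) and \eqref{eq:LM} differ by
\[
\frac{a}{1+\rho}\Big\{4n^{-1/2}\s\zeta(\eta_t)+\rho\,m'b_n\Big\}+\oP(1).
\]
The main term is annihilated by $B$. It vanishes if $\rho=0$, since then $G^{-1}=0$ almost everywhere for $d\vp$, so that $\zeta=0$. In both cases the limit law follows from Proposition~\ref{prop:linear}.

Passing from $\bar\theta_n$ to $\bar\theta_n^*$ adds $a+\oP(1)$ to $b_n$. By (ii), it adds $\rho a/(1+\rho)+\oP(1)$ to $\sqrt n(\hat\theta_{n\vp}-\tp)$. If $\rho>0$, the two sequences cannot have the same limit law.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scale}}]
Let $\Lambda(\theta)=\omega/(1-\sum_i\alpha_i-\sum_j\beta_j)$, so that $\E X_1^2=\Lambda(\theta_0)$. The pair $(\hat c_{n\vp},\hat\theta_n)$ is a function of $(\hat\theta_{n\vp},S_n)$ that is smooth near $(\tp,\E X_1^2)$ and takes the value $(c_\vp,\theta_0)$ there. With the ergodic theorem, this gives consistency and the ``if'' part. The ``only if'' part follows from the identity $S_n=\Lambda(\hat\theta_n)$.

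Now let the errors be standardized $t(3)$, and suppose that $\sqrt n(S_n-\E X_1^2)$ is tight. Define $k_n$ by $\PP(|\epsilon_1|>k_n)=1/n$, so that $k_n$ is of order $n^{1/3}$. Choose $j$ uniformly from $\{1,\dots,n\}$, replace $\epsilon_j$ by an independent copy conditioned to exceed $k_n$ in absolute value, and let $S_n^*$ be the resulting value of $S_n$. The modified error sequence has density $\s I(|\epsilon_t|>k_n)$ with respect to the original one, and this density has second moment at most $2$. By the Cauchy--Schwarz inequality, $\sqrt n(S_n^*-\E X_1^2)$ is tight as well.

With probability tending to one, the original $|\epsilon_j|$ is at most $k_n/2$. In that case the replacement decreases no $X_t^2$ and increases $X_j^2$ by at least $3\omega_0k_n^2/4$. Thus $\sqrt n(S_n^*-S_n)\to\infty$ in probability, a contradiction.
\end{proof}

\end{document}
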